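# Recurrent Neural Networks and the Arithmetic of Filtering Unstable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-uniform approximation of the Kalman filter by recurrent ReLU networks when the latent signal is unstable, and ask what this requires of the weights. For a scalar signal with multiplier $\alpha$, $|\alpha|>1$, networks with rational parameters reach every accuracy if and only if $\alpha$ is algebraic. If $\alpha$ is transcendental, none of them improves in the long run on the raw observation. The networks can be chosen stable if and only if all other conjugates of $\alpha$ lie in the closed unit disc. Thus, for $\alpha=\sqrt2$, a stable filter can be approximated by rational networks, but only by exponentially unstable ones. For unstable signals of any dimension with a scalar observation, we determine the optimal error of stable networks with weights in any given real field. We also show that almost every parameter vector is no better than the raw observation.

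## 1 INTRODUCTION

A filter estimates a hidden signal from noisy observations, and it is usually expected to run without a terminal time. When a recurrent neural network (RNN) replaces the optimal filter, its error should therefore be small uniformly in time. Bishop and Bonilla (2023) study such bounds for stable filters with stationary observations, and for the Kalman filter of a stable signal. They argue that the bounds should not be expected for unstable signals. Their trained networks deteriorate when the signal multiplier moves from $0.98$ to $1.001$.

We look for the obstruction in the unstable case. Since $y=\max(y,0)-\max(-y,0)$, a ReLU network can reproduce a steady-state Kalman filter exactly, provided its weights take exactly the right real values. Weights that are stored or learnt cannot be arbitrary real numbers. This restriction is harmless on a finite horizon, by continuity. On an infinite horizon it raises a question: *which unstable signals can be filtered by a network with rational weights?*

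**Summary of contributions**: Firstly, we prove a lower bound for ReLU RNNs of any width, depth and feedback structure. It shows that the unstable eigenvalues of the signal must be algebraic over the weights, and that generic weights are no better than the raw observation. Secondly, we find the exact optimal error of stable networks, in terms of the conjugates of those eigenvalues. Thirdly, for scalar signals, we construct unstable networks that remove this error for every algebraic multiplier. This answers the question completely for the scalar model of Bishop and Bonilla (2023).

**Background and related work**: Finite-horizon approximation of filters by RNNs goes back to Lo (1994). For long-time bounds see also Bishop (2022) and Chen et al. (2023). Hutter et al. (2022) realise linear systems by ReLU RNNs. The time-uniform arguments of Bishop (2022) and Bishop and Bonilla (2023) pass the stability of the target on to the network. Our results give a setting in which approximation is possible but no such transfer is.

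Siegelmann and Sontag (1994, 1995) separate rational from real weights in language recognition. Abadie et al. (2026) and Bournez (2026) study the functions computed by iterating one ReLU network. In those settings the network may compute for many steps before answering, whereas a filter must answer after every input. El-Naggar et al. (2023) give exact conditions on the weights for a single ReLU cell to count.

Our lower bound is a form of the internal model principle of Francis and Wonham (1976); see Sontag (2003) for a smooth nonlinear version. Products over unstable roots are familiar from limits on linear filters (Seron et al., 1997), and Lee et al. (2025) study linear controllers with integer coefficients. Our construction borrows the zooming idea of quantised control (Brockett and Liberzon, 2000; Nair and Evans, 2004). We know of no earlier arithmetic criterion for the approximation of a filter.

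## 2 KALMAN FILTERING OF UNSTABLE SIGNALS

Consider a signal $X_t\in\mathbb R^{d}$ and a scalar observation,
$$X_t=\mathbf FX_{t-1}+V_t,\qquad Y_t=\mathbf HX_t+W_t .\tag{2.1}$$

**Assumption 1.** The variables $X_0,V_t,W_t$ are independent centred Gaussians. Each $V_t$ has covariance $\mathbf Q>0$, each $W_t$ has variance $R>0$, and $(\mathbf F,\mathbf H)$ is observable.

This assumption holds throughout. The statistic of interest is $\overline\rho_t:=\mathbf E[\mathbf HX_t\mid Y_1,\dots,Y_t]$. We write $\|\cdot\|_2$ for the root mean square.

### 2.1 The Filter in Innovation Form

We recall some standard facts (Anderson and Moore, 1979). The innovations $\nu_t$ are independent centred Gaussians with variances $S_t\to S\geq R$. They satisfy
$$Y_t=\mathbf H\check X_t+\nu_t,\qquad \check X_{t+1}=\mathbf F\check X_t+\mathbf G_t\nu_t,\qquad \check X_1=0,\tag{2.2}$$
where $\mathbf G_t\to\mathbf G$. The characteristic polynomial $\phi$ of $\mathbf F-\mathbf{GH}$ has all its roots in the open unit disc. Also,
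$$\overline W_t:=Y_t-\overline\rho_t=(R/S_t)\,\nu_t .\tag{2.3}$$
Hence the raw observation has limiting error $\|Y_t-\overline\rho_t\|_2^2\to R^2/S$.

Factor $\det(z\mathbf I-\mathbf F)=\chi(z)\chi_0(z)$ into monic polynomials, with $\chi$ collecting the roots of modulus at least one. The steady-state transfer function from $\nu$ to $Y$ is
$$1+\mathbf H(z\mathbf I-\mathbf F)^{-1}\mathbf G=\phi(z)/\big(\chi(z)\chi_0(z)\big).\tag{2.4}$$

### 2.2 Two Facts about Polynomials

On sequences, $z$ denotes the forward shift and $\zeta=z^{-1}$ the lag.

**Lemma 1.** *If $\chi$ does not divide $r\in\mathbb R[z]$, then $\|r(z)Y_t\|_2\to\infty$.*

*Proof.* The variable $r(z)Y_t$ is $\mathbf Hr(\mathbf F)X_t$ plus noise independent of $X_t$. Its variance is therefore at least $\lambda_{\min}(\mathbf Q)\sum_{j<t}\|\mathbf Hr(\mathbf F)\mathbf F^j\|^2$. If this series converges, observability gives $r(\mathbf F)\mathbf F^j\to0$. Observability from a scalar output also makes the minimal and characteristic polynomials of $\mathbf F$ equal, so $\chi$ divides $r$. ∎

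For a monic real polynomial $q$, let $q^*(\zeta):=\zeta^{\deg q}q(1/\zeta)$. Let $M(q):=\prod_{q(\lambda)=0}\max(1,|\lambda|)$ be its Mahler measure. Roots are always counted with multiplicity. If $g$ is a real rational function without zeros or poles in the closed unit disc, then
$$\inf_{f\in\mathbb R[\zeta]}\|1-gq^*f\|_{H^2}^2=1-M(q)^{-2},\tag{2.5}$$
where the norm is the $\ell^2$ norm of the Taylor coefficients. Indeed, by Beurling's theorem (Duren, 1970), the polynomial multiples of $gq^*$ are dense in $\mathcal BH^2$, where $\mathcal B$ is the Blaschke factor of $q^*$. The squared distance from $1$ to this space is $1-|\mathcal B(0)|^2$, and $|\mathcal B(0)|=1/M(q)$.

## 3 RNN-BASED ESTIMATORS OVER A FIELD

Let $\sigma=\max(0,\cdot)$ act by coordinates. Stacking all hidden units into $\mathbf s_t$, a *network* is a recursion
$$\mathbf a_t=\mathbf A\mathbf s_t+\mathbf B\mathbf s_{t-1}+\mathbf wY_t+\mathbf b,\qquad \mathbf s_t=\sigma(\mathbf a_t),\qquad \widehat\rho_t=\mathbf c^\top\mathbf s_t+b_0,\tag{3.1}$$
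with $\mathbf A$ strictly lower triangular and $\mathbf s_0$ deterministic. This includes every architecture of Bishop and Bonilla (2023).

Let $\mathbb K\subseteq\mathbb R$ be a field. A network has *weights in* $\mathbb K$ if the entries of $\mathbf A,\mathbf B,\mathbf w,\mathbf c$ lie in $\mathbb K$. It is *defined over* $\mathbb K$ if those of $\mathbf b,b_0,\mathbf s_0$ do too. We put $\widehat W_t:=Y_t-\widehat\rho_t$ and use two errors,
$$\mathcal E_{\rm av}:=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\widehat\rho_t-\overline\rho_t\|_2^2\ \le\ \mathcal E_{\sup}:=\sup_{t\geq1}\|\widehat\rho_t-\overline\rho_t\|_2^2 .\tag{3.2}$$

Let $\widehat\rho^{\,t,v}_{t+k}$ be the output when $\mathbf s_t$ is replaced by $\mathbf s_t+v$ and the observations are unchanged. The network has *rate* $\Lambda$ if, for some $C<\infty$,
$$\|\widehat\rho^{\,t,v}_{t+k}-\widehat\rho_{t+k}\|_2\le C\Lambda^k\|v\|\tag{3.3}$$
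for all $t,k\geq1$ and all deterministic $v$. Every network has a finite rate, because its update is globally Lipschitz. We call it *stable* if it has a rate below one.

A map is *piecewise linear* (PL) if its domain is a finite union of closed polyhedral cones on each of which it is linear. All coefficients, of the cones and of the maps, are required to lie in $\mathbb K$. Constants are supplied by a state coordinate held at $1$. We write $[v]_r$ for the coordinatewise clipping of $v$ to $[-r,r]$.

**Lemma 2.** *Let $\widehat\rho_t$ be a coordinate of a recursion $\mathbf z_t=\Psi(\mathbf z_{t-1},Y_t)$, where $\Psi$ is PL on the whole space and $\mathbf z_0$ has entries in $\mathbb K$. If $\limsup_t\|\widehat\rho_t-\overline\rho_t\|_2^2<\epsilon$, then some network defined over $\mathbb K$ has $\mathcal E_{\sup}\le\epsilon$. This network can be chosen stable if $\widehat\rho_t=f(\zeta)Y_t$ with $f\in\mathbb K[\zeta]$.*

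*Proof.* Choose $T$ beyond which the squared error is below $\epsilon$. For each $i\le T$, approximate $\overline\rho_i-\widehat\rho_i$ within $\sqrt\epsilon$ in $L^2$ by a bounded, continuous, rational piecewise affine function $g_i(Y_1,\dots,Y_i)$. Add to the output
$$\sum_{i\le T}\big[g_i(Y_{t-i+1},\dots,Y_t)\big]_{b\mathbf 1\{t=i\}},$$
where the integer $b$ bounds every $|g_i|$, and $Y_t:=0$ for $t\le0$. The last $T$ observations and the indicators are held in shift registers.

A PL function on the whole space is a maximum of minima of its linear pieces (Ovchinnikov, 2002). It is therefore a feedforward ReLU network over $\mathbb K$. Feeding the last hidden layer back to the first gives the form (3.1). In the last case of the lemma, the only memory consists of shift registers. Every perturbation then disappears after a fixed number of steps. ∎

## 4 APPROXIMATION THEOREMS

### 4.1 A General Lower Bound

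When the input is large, each pre-activation is very negative, moderate or very positive. A *pattern* of length $k$ accordingly labels each unit $i$ at each time $1\le j\le k$ by $-$, $0$ or $+$. A *variation* of the pattern is a solution $(\mathbf u_0,\dots,\mathbf u_k,h_1,\dots,h_k)$ of the linear system
$$\mathbf c^\top\mathbf u_j=h_j,\qquad
\begin{cases}u^i_j=g^i_j&\text{at labels }+,\\ u^i_j=0&\text{at labels }-,\\ u^i_j=g^i_j=0&\text{at labels }0,\end{cases}\tag{4.1}$$
where $\mathbf g_j:=\mathbf A\mathbf u_j+\mathbf B\mathbf u_{j-1}+\mathbf wh_j$.

A *relation* of the pattern is a polynomial $\sum_{j=1}^kr_jz^j$ such that $\sum_jr_jh_j=0$ for every variation. Fix a basis of the relations of each finite pattern. We call these countably many nonzero polynomials *basic*. If the weights lie in $\mathbb K$, the bases can be chosen in $\mathbb K[z]$.

**Proposition 1.** *Suppose a network has rate $\Lambda\ge1$. Let $p_1$ be a monic real polynomial whose roots all have modulus greater than $\Lambda$. Suppose every basic relation divisible by $\chi$ is divisible by $p_1$. Then, with $q_1:=p_1/\gcd(p_1,\chi)$,*
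$$\mathcal E_{\rm av}\ge\frac{R^2}{S}\big(1-M(q_1)^{-2}\big).$$
*In particular, if no basic relation is divisible by $\chi$, then $\mathcal E_{\rm av}\geq R^2/S$.*

*Proof.* The last assertion follows on taking $p_1=z-\lambda$ and letting $\lambda\to\infty$. For the first, assume $\mathcal E_{\rm av}<\infty$.

*Step 1: a limiting pattern.* Let $T_m\to\infty$ realise the lower limit in (3.2). Let $\tau_m$ be uniform on $\{1,\dots,T_m\}$ and independent of the model. For fixed $j$, the total variation distance between the laws of $\tau_m+j$ and $\tau_m$ tends to zero. By (2.3), the sequence $(\widehat W_{\tau_m+j})_m$ is therefore tight.

Collect into one array the variables $\mathbf s_{\tau_m}$, all $Y_{\tau_m+j},\mathbf a_{\tau_m+j},\widehat W_{\tau_m+j}$ with $j\geq1$, and all $r(z)Y_{\tau_m}$ with $r$ basic. This array lies in a countable product of copies of $[-\infty,\infty]$. By compactness and Skorokhod's representation theorem, we may assume that it converges almost surely. Label each unit at each time $j$ according to whether its limiting pre-activation is $-\infty$, finite or $+\infty$. This gives a random infinite pattern.

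Almost surely, the values $\mathbf u_j=\mathbf s_{\tau_m+j}$ and $h_j=Y_{\tau_m+j}$ satisfy each equation in (4.1) up to an error bounded in $m$. A relation $r$ of an initial segment of the pattern is a linear combination of finitely many of these equations. So $r(z)Y_{\tau_m}$ stays bounded. On the other hand, by Lemma 1 and Gaussianity, the limit of $r(z)Y_{\tau_m}$ is almost surely infinite for every basic $r$ not divisible by $\chi$. Hence, almost surely, every basic relation of every initial segment is divisible by $\chi$, and so by $p_1$.

Let $\mathcal N$ be the finite-dimensional space of real two-sided sequences $h$ with $p_1(z)h=0$. Each $h\in\mathcal N$ satisfies all these relations, so it extends to a variation of every length. The pairs $(\mathbf u_0,h)$, $h\in\mathcal N$, that extend to length $k$ form a decreasing sequence of finite-dimensional spaces. This sequence stabilises, and each space projects onto $\mathcal N$. There is thus a linear map $J$ such that $(Jh,h)$ extends to every length, for all $h\in\mathcal N$. Call such a map *admissible*. Choosing one linear section for each finite pattern that has one, we obtain a deterministic list $J_1,J_2,\dots$ that almost surely contains an admissible map.

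*Step 2: a perturbation that the network ignores.* Let $h$ be an independent, centred, nondegenerate Gaussian element of $\mathcal N$, and put $h^k:=z^{-k}h$. The assumption on the roots gives $\mathbf E\|h^k\|^2=o(\Lambda^{-2k})$, in any norm on $\mathcal N$. Add $h^k_j$ to $Y_{\tau_m+j}$ for $1\le j\le k$. Let $\widetilde W_{m,k}$ be the resulting input minus output at time $\tau_m+k$. We claim that, for every $\varepsilon>0$,
$$\lim_{k\to\infty}\limsup_{m\to\infty}\mathbf P\big(|\widetilde W_{m,k}-\widehat W_{\tau_m+k}|>\varepsilon\big)=0.\tag{4.2}$$

Fix $k$ and an outcome for which $J_i$ is admissible. Run the network from $\mathbf s_{\tau_m}-J_ih^k$ with the *unperturbed* observations. Over $k$ steps, its pre-activations differ from the original ones by amounts bounded in $m$. Those labelled $\pm$ therefore still tend to $\pm\infty$.

Now add to this run the variation that starts at $(J_ih^k,h^k)$. Pre-activations labelled $0$ are unchanged, and for large $m$ the others keep their signs. By (4.1), the sum is an exact run of the network. It starts at $\mathbf s_{\tau_m}$ and has the perturbed inputs. Since $\mathbf c^\top\mathbf u_k=h^k_k$, adding the variation does not change input minus output.

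For large $m$, perturbing the inputs thus has the same effect on $\widehat W_{\tau_m+k}$ as perturbing the state by $-J_ih^k$. By (3.3), the upper limit in (4.2) is at most
$$\mathbf P(\text{none of }J_1,\dots,J_n\text{ is admissible})+\varepsilon^{-2}C^2\Lambda^{2k}\sum_{i\le n}\mathbf E\|J_ih^k\|^2 .$$
Letting $k\to\infty$ and then $n\to\infty$ proves (4.2).

*Step 3: the resulting error.* Given $\tau_m=t$ and the perturbed observations up to time $t+k$, the variable $\overline W_{t+k}$ is Gaussian with a deterministic variance $v_{t,k}$. Apply to these observations the invertible causal linear map that sends $Y$ to $\nu$. The result is $\nu$ plus a linear function of $h$.

Let $t\to\infty$ and then $k\to\infty$, and index time backwards from $t+k$. By (2.4), this linear function converges in $\ell^2$ to $(y_{-i})_{i\ge0}$, where $y=(\chi\chi_0/\phi)(z)h$. Here we use that $\chi\chi_0/\phi$ is a stable filter and that $h$ decays exponentially into the past.

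Neither $\chi_0$ nor $\phi$ vanishes at a root of $p_1$, so $y$ ranges over all solutions of $q_1(z)y=0$. The covariance $\Sigma$ of $(y_{-i})_{i\geq0}$ therefore has range $(q_1^*\mathbb R[\zeta])^\perp\subset\ell^2$. Gaussian conditioning and (2.3) give
$$v:=\lim_k\lim_tv_{t,k}=\frac{R^2}{S}\big(\Sigma(S\mathbf I+\Sigma)^{-1}\big)_{00}.$$

Let $\psi(x)=\min(x^2,b)$ and let $Z$ be standard Gaussian. Shifting a centred Gaussian cannot reduce the expectation of $\psi$. Hence
$$\mathbf E\,\psi(\overline W_{\tau_m+k}-\widetilde W_{m,k})\ge\mathbf E\,\psi(\sqrt{v_{\tau_m,k}}\,Z).$$
Since $\psi$ is bounded and Lipschitz, (4.2) and the choice of $\tau_m$ give $\mathcal E_{\rm av}\ge\mathbf E\psi(\sqrt vZ)$. Letting $b\to\infty$ yields $\mathcal E_{\rm av}\ge v$.

Finally, multiply $h$ by a constant tending to infinity. Then $\Sigma(S\mathbf I+\Sigma)^{-1}$ tends to the orthogonal projection onto the range of $\Sigma$. By (2.5), its $(0,0)$ entry is $1-M(q_1)^{-2}$. ∎

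### 4.2 Generic Weights and the Optimal Error of Stable Networks

**Theorem 1.** *(i) If some root of $\chi$ is transcendental over $\mathbb K$, every network with weights in $\mathbb K$ has $\mathcal E_{\rm av}\ge R^2/S$.*

*(ii) Otherwise, let $p\in\mathbb K[z]$ be the monic polynomial of least degree divisible by $\chi$, and let $q:=p/\chi$. Every network with weights in $\mathbb K$ and rate $\Lambda\geq1$ satisfies*
$$\mathcal E_{\rm av}\ge\frac{R^2}S\Big(1-\prod_{q(\lambda)=0,\ |\lambda|>\Lambda}|\lambda|^{-2}\Big).\tag{4.3}$$
*Over the stable networks defined over $\mathbb K$,*
$$\inf\mathcal E_{\sup}=\inf\mathcal E_{\rm av}=\frac{R^2}S\big(1-M(q)^{-2}\big).\tag{4.4}$$

*Proof.* Choose the basic relations in $\mathbb K[z]$. In case (i), none is divisible by $\chi$, and Proposition 1 applies. In case (ii), those divisible by $\chi$ are divisible by $p$. Take for $p_1$ the factor of $p$ with roots of modulus greater than $\Lambda$. This gives (4.3), and $\Lambda=1$ gives the lower bound in (4.4).

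For the upper bound, let $f\in\mathbb K[\zeta]$ and $\widehat\rho_t:=Y_t-(p^*f)(\zeta)Y_t$. From (2.2),
$$Y_t=\nu_t+\sum_{i=1}^{t-1}\mathbf H\mathbf F^{i-1}\mathbf G_{t-i}\nu_{t-i}.$$
So $\widehat W_t=\sum_ic_{t,i}\nu_{t-i}$, where for $i>\deg p+\deg f$,
$$c_{t,i}=\sum_lf_l\,\mathbf Hp(\mathbf F)\mathbf F^{\,i-1-l-\deg p}\mathbf G_{t-i}.$$
Since $\chi$ divides $p$, these coefficients decay geometrically in $i$, uniformly in $t$. By (2.4), $c_{t,i}$ converges to the $i$-th Taylor coefficient of $q^*f\phi^*/\chi_0^*$. Dominated convergence gives
$$\lim_t\|\widehat W_t-\overline W_t\|_2^2=\frac{R^2}S\Big\|1-\frac{S\phi^*}{R\chi_0^*}\,q^*f\Big\|_{H^2}^2 .$$
Now apply (2.5), the density of $\mathbb K$ in $\mathbb R$, and Lemma 2. ∎

For $\mathbb K=\mathbb R$ we have $q=1$. Stable networks with real weights therefore approximate $\overline\rho_t$ uniformly in time, whatever the spectral radius of $\mathbf F$. However, the successful weights are exceptional.

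**Corollary 1.** *Suppose $\mathbf F$ has spectral radius at least one. In any network, replace $\mathbf B$ by $\gamma\mathbf B$. Then $\mathcal E_{\rm av}\ge R^2/S$ for all but countably many real $\gamma$. In any fixed architecture with freely varying entries, the same inequality holds for Lebesgue-almost every parameter vector.*

*Proof.* Let $\gamma\neq0$. Then $(\mathbf u_j,h_j)$ is a variation for $\gamma\mathbf B$ exactly when $(\gamma^{-j}\mathbf u_j,\gamma^{-j}h_j)$ is one for $\mathbf B$. The new basic relations can thus be taken to be $r(z/\gamma)$, with $r$ basic for $\mathbf B$. Fix a root $\alpha$ of $\chi$. Outside a countable set of $\gamma$, none of the numbers $r(\alpha/\gamma)$ vanishes, and Proposition 1 applies.

The set of parameters with $\mathcal E_{\rm av}<R^2/S$ is Borel, since the error at each time is continuous in the parameters. Integration in polar coordinates for $\mathbf B$ shows that this set is null. If the architecture has no feedback, the first assertion shows that it is empty. ∎

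### 4.3 Unstable Networks and Algebraic Multipliers

We now give the main result. It shows that unstable networks can overcome the error in (4.4).

**Theorem 2.** *Let $d=1$, $\mathbf H=1$ and $\mathbf F=\alpha$ with $|\alpha|>1$. The following are equivalent:*

*(a) $\alpha$ is algebraic over $\mathbb K$;*

*(b) for every $\epsilon>0$, some network defined over $\mathbb K$ has $\mathcal E_{\sup}\le\epsilon$;*

*(c) some network with weights in $\mathbb K$ has $\mathcal E_{\rm av}<R^2/S$.*

*When these hold, the networks in (b) can be chosen stable if and only if every other conjugate of $\alpha$ over $\mathbb K$ has modulus at most one. If $\lambda\ne\alpha$ is a conjugate with $|\lambda|>1$, then a network with weights in $\mathbb K$ and $\mathcal E_{\rm av}<(R^2/S)(1-|\lambda|^{-2})$ has no rate below $|\lambda|$.*

Everything except (a)$\Rightarrow$(b) is immediate from Theorem 1. So let $\alpha$ be algebraic, and let $\mathbf C$ be the companion matrix of its minimal polynomial $p$. Write $v^{(1)}$ for the first coordinate of a vector $v$, and use supremum norms. Let $\mathbf Ce=\alpha e$ with $e^{(1)}=1$. Fix integers $c_0>\|e\|$ and $a>|\alpha|$.

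The task is to compute $\alpha Y_t$ with small absolute error while $Y_t$ grows exponentially. On the line $\mathbb Re$, multiplication by $\alpha$ is multiplication by $\mathbf C$. The network will therefore maintain a fine grid along this line and follow $Y_t$ on it. Selecting a grid point is discontinuous, and any error off the line may be amplified by the conjugates. The next two lemmas let a continuous network perform the selections exactly.

**Lemma 3.** *Let $\Phi$ and $f$ be PL on a polyhedral cone $\mathcal D$. Suppose $f(\omega)=f(\omega')$ whenever $\Phi(\omega)=\Phi(\omega')$. Then $f=\Psi\circ\Phi$ for a map $\Psi$ that is PL on the whole space.*

*Proof.* We may take $f$ scalar. Cover $\mathcal D\times\mathcal D$ by finitely many polyhedral cones on which both $|f(\omega)-f(\omega')|$ and $\|\Phi(\omega)-\Phi(\omega')\|$ are linear. Each cone is finitely generated, and the first function vanishes at every generator where the second does. So the first is at most $c$ times the second, for some integer $c$. McShane's (1934) formula
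$$\Psi(y)=\inf_{\omega\in\mathcal D}\{f(\omega)+c\|y-\Phi(\omega)\|\}$$
then defines a finite function with $\Psi\circ\Phi=f$. It is PL over $\mathbb K$ by Fourier–Motzkin elimination. ∎

Let $\mathcal D$ be the cone of tuples $\omega=(P,L,x,\eta)$, with $P,L$ vectors and $x,\eta$ scalars, such that
$$\|L\|\le c_0\ell,\qquad 0\le x-P^{(1)}\le\ell,\qquad \eta\le\ell\le2\eta,\qquad\text{where }\ell:=L^{(1)}.$$
The *grid* of $\omega$ is $P+\mathbb ZL$ if $\ell<2\eta$, and $P+\mathbb ZL/2$ if $\ell=2\eta$. Its spacing, measured in the first coordinate, lies in $[\eta,2\eta)$ unless $\eta=0$. The *configuration* of $\omega$ consists of its grid, $x$ and $\eta$.

**Lemma 4.** *There is a PL map $\Phi$ on $\mathcal D$ such that $\Phi(\omega)=\Phi(\omega')$ exactly when the two configurations agree. A subvector $\widetilde P$ of $\Phi(\omega)$ satisfies $\|\widetilde P-P\|\le c_0\ell$.*

*Proof.* For $0\le u\le\ell$, let
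$$\triangle(u,\ell):=\big(\min(u,2\ell-2u),\ \min(2u,\ell-u)\big).$$
As $u$ increases, this point travels once round a triangle, from the origin back to the origin. With $u=x-P^{(1)}$, define
$$\Theta:=\big(L,\ \triangle(u,\ell),\ P+[L]_{c_0u}\big).$$
When $u=\ell$, replacing $P$ by $P+L$ leaves $\Theta$ unchanged. Thus $\Theta$ depends only on $x$ and the set $P+\mathbb ZL$. It also determines this set, as one reads off $L$, then $u$, then $P$.

Let $\Theta_0,\Theta_1,\Theta_2$ be the values of $\Theta$ at $x$ for the sets $P+\mathbb ZL$, $P+L/2+\mathbb ZL$ and $P+\mathbb ZL/2$. They are PL on $\mathcal D$. Choose an integer $c$ with $\|\Theta_2-\Theta_0\|\le c\eta/2$ on $\mathcal D$. With $w:=\ell-\eta\in[0,\eta]$, put
$$\Phi:=\Big(x,\ \eta,\ \triangle(w,\eta),\ \Theta_0+[\Theta_2-\Theta_0]_{cw},\ \Theta_0+[\Theta_2-\Theta_0]_{c\sigma(2w-\eta)},\ [\Theta_0-\Theta_1]_{\min(w,\eta-w)}\Big).$$
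At $w=0$ this is $(x,\eta,0,\Theta_0,\Theta_0,0)$, and at $w=\eta$ it is $(x,\eta,0,\Theta_2,\Theta_2,0)$. Hence $\Phi$ depends only on the configuration.

Conversely, if the third block is zero, the fourth determines the grid. Otherwise the third block determines $w\in(0,\eta)$. If $w\le\eta/2$, the fifth block is $\Theta_0$. If $w>\eta/2$, the fourth block is $\Theta_2$, which leaves two possible grids. These exchange $\Theta_0$ and $\Theta_1$, so they give opposite nonzero values of the last block. In every case $\Phi$ determines the configuration.

Take for $\widetilde P$ the last part of the fourth block. It lies coordinatewise between two vectors that are within $\|L\|$ of $P$. ∎

*Proof of Theorem 2, (a)$\Rightarrow$(b).*

*Step 1: the update.* Put $L^+:=\operatorname{sgn}(\alpha)\mathbf CL$, with first coordinate $\ell^+$. Let $\mathcal D_0\subset\mathcal D$ be the subcone where
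$$\|L^+\|\le c_0\ell^+,\qquad \ell\le\ell^+\le a\ell .$$
All the conditions on $L$ hold near $e$. Fix an integer $N\geq1$. For $\omega\in\mathcal D_0$, an input $y$ and $\delta\ge0$, define
$$\begin{aligned}\mu&=(\mathbf C\widetilde P)^{(1)},&\overline\eta&=\min\{\ell^+,\ \ell^+/2+a(\eta-\ell/2)\},\\ x'&=\mu+[y-\mu]_{N\overline\eta},&\eta'&=\min\big\{\overline\eta,\ \max(\delta,\ \overline\eta/N,\ |y-\mu|/N)\big\}.\end{aligned}\tag{4.5}$$
We have $\overline\eta=\ell^+$ when $\ell=\eta$, and $\overline\eta=\ell^+/2$ when $\ell=2\eta$. So the quantities in (4.5) depend on $\omega$ only through its configuration. Moreover, $\overline\eta\geq\eta$, and $\overline\eta$ is at most the spacing of the image of the grid under $\mathbf C$.

The new grid is this image, bisected as often as needed to bring its spacing into $[\eta',2\eta')$. If $\ell=0$, it is $\{\mathbf CP\}$. Together with $x'$ and $\eta'$, this defines the new configuration.

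The new configuration is represented by any of the tuples
$$(\mathbf CP+j2^{-i}L^+,\ 2^{-i}L^+,\ x',\ \eta'),\qquad i\ge0,\ j\in\mathbb Z,$$
that lies in $\mathcal D$. Finitely many pairs $(i,j)$ suffice, because $\eta'\ge\ell^+/(2N)$ and $|x'-(\mathbf CP)^{(1)}|\le(N+c_0\|\mathbf C\|)\ell^+$. Each pair is valid on a finite union of polyhedral cones. The new value of $\Phi$ is therefore PL in $(\omega,y,\delta)$. By Lemmas 3 and 4, it is a PL function of $(\Phi(\omega),y,\delta)$.

*Step 2: finite runs.* The vector $e$ need not have entries in $\mathbb K$, so we use successively better approximations. Fix an integer $\kappa>1+4\log(3|\alpha|)$. The roots of $p$ are simple. Approximating a multiple of $p(z)/(z-\alpha)$, choose $f\in\mathbb Q[z]$ with $\beta:=f(\alpha)\in(2|\alpha|,3|\alpha|)$ and with $f$ very small at the other roots. Let $E_t:=f(\mathbf C)^tE_0$, where $E_0$ is a rational vector near $e$.

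Expand in eigenvectors of $\mathbf C$. We get $E_T^{(1)}\asymp\beta^T$. If $f$ is small enough at the other roots, then, uniformly for $T\le t\le\kappa^2T$ as $T\to\infty$,
$$(\operatorname{sgn}(\alpha)\mathbf C)^{t-T}E_T\ \text{ is a positive multiple of }\ e+o(|\alpha|^{-2t}).\tag{4.6}$$

Fix a rational $\delta>0$. A *run* starts at a large time $T$ from $(0,E_T,0,E_T^{(1)})$. It passes from time $t$ to time $t+1$ by Step 1 with $y=Y_{t+1}$, until time $\kappa^2T$. Its grid is $\mathbb ZL_t$, where $L_t$ is a positive multiple of the vector in (4.6). The run therefore stays in $\mathcal D_0$. Its spacing $\ell_t$ satisfies $\delta\le\eta_t\le\ell_t<2\eta_t$.

The ratio $\alpha_t:=(\mathbf CL_t)^{(1)}/\ell_t$ is deterministic, and $|\alpha_t-\alpha|\le|\alpha|^{-2t}$. Since $P_t\in\mathbb ZL_t$, we have $(\mathbf CP_t)^{(1)}=\alpha_tP_t^{(1)}$. Consequently,
$$\ell_t^+=|\alpha_t|\ell_t,\qquad|\mu_t-\alpha_tx_t|\le c_1\ell_t,\qquad c_1:=c_0\|\mathbf C\|+a.\tag{4.7}$$

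*Step 3: each run becomes accurate.* Take $N\ge8c_1$ and define
$$n_t:=\frac{|Y_t-x_t|}{N\ell_t},\qquad \xi_{t+1}:=\frac{|Y_{t+1}-\alpha_tY_t|}{N\delta},\qquad U_t:=\log\frac{\ell_t}\delta+3an_t .$$
By (4.7),
$$|Y_{t+1}-\mu_t|\le N\ell_t\big(|\alpha_t|n_t+\xi_{t+1}+\tfrac18\big).$$

Suppose first that $|Y_{t+1}-\mu_t|>N\overline\eta_t$. Then $\eta_{t+1}=\overline\eta_t>\ell_t^+/2$, so no bisection occurs and $\ell_{t+1}=\ell_t^+$. Hence $n_{t+1}\le n_t+\xi_{t+1}-3/8$, and
$$U_{t+1}\le U_t+\log a+3a\xi_{t+1}-9a/8\le U_t+3a\xi_{t+1}-1.$$
Otherwise $n_{t+1}=0$, and
$$\ell_{t+1}\le2\eta_{t+1}\le\max\{2\delta,\ \ell_t(2an_t+2\xi_{t+1}+1/4)\}.$$
Using $\log s\le s-1$ and $s\le s^2+1/4$, we obtain in both cases
$$U_{t+1}\le\max\{\log2,\ U_t+9a^2\xi_{t+1}^2-1/2\}.\tag{4.8}$$

The variables $D_t:=Y_t-\alpha Y_{t-1}=V_t+W_t-\alpha W_{t-1}$, $t\geq2$, are stationary and one-dependent. The variances of $(\alpha_t-\alpha)Y_t$ have a bounded sum, because $\|Y_t\|_2=O(|\alpha|^t)$. So the centred Gaussian vector $(Y_{t+1}-\alpha_tY_t)_t$ has covariance at most $v_0\mathbf I$, with $v_0$ depending only on the model. Choose $N$ large enough that, for every set $I$ of times in the run,
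$$\mathbf E\exp\Big(36a^2\sum_{t\in I}\xi_t^2\Big)\le\Big(1-\frac{72a^2v_0}{N^2\delta^2}\Big)^{-|I|/2}\le \exp|I|.$$
Iterate (4.8), bound the maximum of the exponentials by their sum, and apply the Cauchy–Schwarz inequality. This gives
$$\mathbf E\exp(2U_t)\le4\sum_{k\ge0}\exp(-k/2)+\exp\big(-(t-T)/2\big)\big(\mathbf E\exp(4U_T)\big)^{1/2}.$$
The first term is less than $11$. The last factor is $O(\beta^{2T})$, because $n_T$ is the modulus of a centred Gaussian whose variance tends to zero. By the choice of $\kappa$, we have $\mathbf E\exp(2U_t)\le12$ whenever $T$ is large and $\kappa T\le t\le\kappa^2T$.

Choose a rational $\widehat\alpha$ within $1/(2N)$ of $\alpha$, and let the run output $O_t:=\mu_t+\widehat\alpha(Y_t-x_t)$. By (4.7),
$$|O_t-\alpha_tY_t|\le\ell_t(c_1+n_t)\le(c_1+1)\,\delta\exp U_t.$$
There is thus a $T_0$ such that every run with $T\ge T_0$ satisfies
$$\|O_t-\alpha Y_t\|_2\le4(c_1+1)\delta,\qquad \kappa T\le t\le\kappa^2T.\tag{4.9}$$

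*Step 4: joining the runs.* Let $T_j:=\kappa^jT_0$. Keep $E_t$ and two copies of $\Phi$ in the state. Both copies begin at the zero configuration, which Step 1 leaves fixed. At time $T_j$, start a new run in copy $j\bmod2$, and read its output during $[T_{j+1},T_{j+2})$. The starting value of $\Phi$ is a linear function of $E_{T_j}$. The bound (4.9) then holds for every $t\ge T_1$.

It remains to implement this schedule by PL maps. Whatever the input, Step 1 increases $\|\omega\|$ by at most a constant factor. To switch outputs it suffices to switch $\mu_t-\widehat\alpha x_t$. So, for some integer $\Gamma$, any two vectors $u,v$ between which we switch at time $t$ differ by at most $g_t:=\Gamma^{t+1}$. The expression $u+[v-u]_\pi$ then equals $u$ when $\pi=0$, and $v$ when $\pi=g_t$.

To produce the switching signals, keep the geometric sequences $g_t$ and $g'_t:=2^{-(\kappa^2-1)t}g_t$ in the state. For $i\in\{0,1\}$, let
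$$k^i_0=2^{-T_i}g_0,\qquad \pi^i_t=\sigma(2k^i_t-g_t),\qquad k^i_{t+1}=2\Gamma\big(k^i_t-\pi^i_t+\min(\pi^i_t,g'_t)\big).$$
The ratio $k^i_t/g_t$ doubles until it reaches one. If it is one at time $t$, it is $2^{1-(\kappa^2-1)t}$ at time $t+1$, and it next reaches one at time $\kappa^2t$. Hence $\pi_t^i=g_t$ at the times $T_i,T_{i+2},\dots$, and $\pi_t^i=0$ otherwise. This signal restarts copy $i$.

The recursion $\varsigma_t=\Gamma\varsigma_{t-1}+\pi^0_t-\pi_t^1$, with $\varsigma_0=0$, equals $g_t$ on the intervals $[T_{2j},T_{2j+1})$ and zero elsewhere. This signal selects the output of copy $1$.

*Step 5: the filter.* By (2.3),
$$\overline W_t=(R/S_t)(D_t+\alpha\overline W_{t-1}).$$
Here $\alpha R/S$ is the root of $\phi$, so it has modulus below one. Both $D_t$ and $\overline W_t$ are bounded in $L^2$. Unrolling the recursion finitely often gives $r\in\mathbb Q[\zeta]$ with $\limsup_t\|\overline W_t-r(\zeta)D_t\|_2<\sqrt\epsilon/2$. Set
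$$\widehat\rho_t:=Y_t-r(\zeta)(Y_t-O_{t-1}).$$
For small $\delta$, (4.9) gives $\limsup_t\|\widehat\rho_t-\overline\rho_t\|_2^2<\epsilon$. All the recursions are PL with rational initial values, so Lemma 2 completes the proof. ∎

### 4.4 Discussion

**Practical consequences**: Suppose a training procedure returns parameters with a Lebesgue density, for example because its last step adds Gaussian noise. On an unstable signal, Corollary 1 shows that the result is almost surely no better than the raw observation in the long run. This holds for every network size and every finite amount of data. The proof of (4.4) indicates a remedy when $\chi$ is known. One can compute $\chi^*(\zeta)Y_t$ in a fixed layer and learn only the polynomial $f$, on which the limiting error depends continuously.

**Limitations**: Theorem 1 concerns a scalar observation, and Theorem 2 a scalar signal. We have not shown that algebraicity suffices in higher dimensions, or that (4.3) is sharp for $\Lambda>1$. The lower bounds do not say when the error becomes visible. They use piecewise linearity, so they do not cover multiplicative gates. Arithmetic is exact throughout, and the construction in Theorem 2 depends on this.

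**Extensions**: The weights of any real network generate a countable field. By Theorem 1, one network can therefore improve on the raw observation for only countably many multipliers with $|\alpha|\ge1$. In particular, no network (3.1) achieves this throughout an interval of unstable multipliers by adapting at test time. If $\mathbf H$ has entries in $\mathbb K$, the lower bounds also apply to estimators of the full state, with a factor $\|\mathbf H\|^{-2}$ in the Euclidean norm.

## 5 EXAMPLE

Take the scalar model of Bishop and Bonilla (2023) with unit noise variances. The Riccati equation gives $S=1+(\alpha^2+\sqrt{\alpha^4+4})/2$. The table shows the infimum of $\mathcal E_{\rm av}$ given by Theorems 1 and 2, to three decimals. For algebraic $\alpha$, the last two columns are also the infima of $\mathcal E_{\sup}$.

| $\alpha$ | raw observation | stable rational networks | all rational networks |
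|---|---|---|---|
| $1.001$ | 0.382 | 0 | 0 |
| $2^{1/693}$ | 0.382 | 0.286 | 0 |
| $\pi/3$ | 0.372 | 0.372 | 0.372 |
| $\sqrt2$ | 0.293 | 0.146 | 0 |
| $(1+\sqrt5)/2$ | 0.253 | 0 | 0 |

For $\alpha=2^{1/n}$ we have $p=z^n-2$ and $M(q)=2/\alpha$. The first two multipliers differ by less than $10^{-6}$. Stable rational networks can approach the full benefit of filtering for the first, but only about a quarter of it for the second. Among algebraic integers $\alpha>1$, stable rational approximation is possible exactly for the Pisot and Salem numbers.

The first row is the unstable multiplier used by Bishop and Bonilla (2023). Accurate stable rational networks exist in that case. By Corollary 1, they lie in a null set of parameters, which is consistent with the deterioration observed after training.

## 6 CONCLUSION

For unstable signals, time-uniform approximation of the Kalman filter depends on the field generated by the network weights. A transcendental unstable eigenvalue rules out any lasting gain over the raw observation. For algebraic eigenvalues, the optimal error of stable networks is given by a Mahler measure of their conjugates. For scalar signals, this error can always be removed, and when it is positive only an unstable network can remove it.

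## References

Abadie, V., Hutter, C. and Bölcskei, H. (2026). Recurrent neural networks approximate continuous functions. arXiv:2606.20325.

Anderson, B. D. O. and Moore, J. B. (1979). *Optimal Filtering*. Prentice-Hall.

Bishop, A. N. (2022). Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.

Bishop, A. N. and Bonilla, E. V. (2023). Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, PMLR 206, 6956–6967. arXiv:2211.00335.

Bournez, O. (2026). Primitive recursion without composition: dynamical characterizations, from neural networks to polynomial ODEs. arXiv:2604.24356.

Brockett, R. W. and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control* 45.

Chen, X., Tao, Y., Xu, W. and Yau, S. S.-T. (2023). Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Trans. Neural Networks and Learning Systems* 34, 7992–8006.

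Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

El-Naggar, N., Ryzhikov, A., Daviaud, L., Madhyastha, P. and Weyde, T. (2023). Formal and empirical studies of counting behaviour in ReLU RNNs. PMLR 217, 199–222.

Francis, B. A. and Wonham, W. M. (1976). The internal model principle of control theory. *Automatica* 12.

Hutter, C., Gül, R. and Bölcskei, H. (2022). Metric entropy limits on recurrent neural network learning of linear dynamical systems. *Applied and Computational Harmonic Analysis* 59. arXiv:2105.02556.

Lee, J., Lee, D. and Kim, J. (2025). Stabilization by controllers having integer coefficients. arXiv:2505.00481.

Lo, J. T.-H. (1994). Synthetic approach to optimal filtering. *IEEE Trans. Neural Networks* 5.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control and Optimization* 43.

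Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43.

Seron, M. M., Braslavsky, J. H. and Goodwin, G. C. (1997). *Fundamental Limitations in Filtering and Control*. Springer.

Siegelmann, H. T. and Sontag, E. D. (1994). Analog computation via neural networks. *Theoretical Computer Science* 131.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Computer and System Sciences* 50.

Sontag, E. D. (2003). Adaptation and regulation with signal detection implies internal model. *Systems & Control Letters* 50.
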